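# SHORT PROOFS FOR PREDICTION AND ESTIMATION IN MULTIRESOLUTION TREE-STRUCTURED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yue and Zhu (2006) extended the change-of-resolution Kalman filter to multivariate models in which the latent variance matrices may be singular. We give a short, self-contained proof of their filter. It holds on any finite tree, provided that the noise terms are uncorrelated with finite second moments and the measurement errors have positive definite variance. Each step is proved by exhibiting one random vector that is uncorrelated with the data. In the step that merges subtrees, this vector is a sum of normalized prediction errors. No matrix factorization, inversion identity, density or induction is needed. We also prove their four numbered theorems by direct forms of classical arguments. These concern optimal linear prediction, unbiasedness of the likelihood scores for normal data, and the independent Wishart laws of the sums of squares for complete, balanced, normal data with a constant mean.

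*Key words and phrases:* best linear predictor, change-of-resolution Kalman filter, Moore-Penrose inverse, Wishart distribution.

## 1. Introduction

Suppose that a latent spatial process is averaged over nested cells, and that some of the averages are observed with error. If the value on each cell is a linear function of the value on its parent plus new noise, the best linear predictor can be computed in one upward and one downward pass through the tree of cells. For nonsingular variances, this algorithm is due to Chou, Willsky and Benveniste (1994) and Chou, Willsky and Nikoukhah (1994). Huang, Cressie and Gabrosek (2002) adapted it to mass-balanced spatial models, and Luettgen (1993) handled singular variances by reducing the dimension of the state.

Yue and Zhu (2006), hereafter YZ, showed that the algorithm survives singularity when inverses are replaced by Moore-Penrose inverses. We take this result, their (16)–(26), as the main theorem. Its proof in YZ factorizes the singular variance matrices, stacks the observations below each node, and relies on two lemmas proved in a separate report. YZ also state four numbered theorems, two on linear prediction and two on likelihood inference. We prove all four as well, and use no lemma of YZ.

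The main difficulty is to merge the predictors supplied by the children of a node. Here we work with the prediction error multiplied by the pseudo-inverse of its own variance. This normalized error has the same covariance with the state whichever data are used. The difference of two normalized errors is therefore uncorrelated with the state, and the tree structure then makes it uncorrelated with the other subtrees. It follows that normalized errors add, and their sum contains both merging formulas at once.

Several ingredients are known. With nonsingular variances, the normalized error is the dual basis vector of linear estimation theory (Kailath, Sayed and Hassibi (2000)). Our smoothing step follows the projection argument of Ansley and Kohn (1982). Merging formulas with pseudo-inverses also occur in sensor fusion (Song, Xu and Zhu (2014)). The formula for singular regression goes back at least to Marsaglia (1964), and the likelihood derivatives are standard (Harville (1977)). The Wishart result rests on the canonical form of a balanced design (Nelder (1965), Tjur (1984) and Anderson, Anderson and Olkin (1986)). Our contribution is the merging argument and the resulting proof of the whole filter. For the numbered theorems we shorten the proofs of YZ but claim no new idea.

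Section 2 sets out the model. Sections 3 and 4 state the results on prediction and on estimation, and Section 5 compares the proofs with earlier ones. All proofs are in the appendices.

## 2. The Tree-Structured Linear Model

### 2.1. Specification and assumptions

Consider a finite tree with root $\rho$. Each node $v$ carries a state vector $U_v$ and a response vector $Z_v$, with

$$U_\rho=W_\rho,\qquad U_c=F_cU_v+W_c\quad(c\text{ a child of }v),\qquad Z_v=X_vB+U_v+e_v. \tag{1}$$

The matrices $F_c$ and $X_v$ are fixed. The noise vectors $W_v$ and $e_v$ have mean zero and finite second moments, and are mutually uncorrelated. We assume that $\Phi_v=\operatorname{Var}(e_v)$ is positive definite. The matrices $\operatorname{Var}(W_v)$ and $V_v=\operatorname{Var}(U_v)$ may be singular. The fixed indicator $\gamma_v$ is 1 if $Z_v$ is observed and 0 otherwise.

The model (9)–(12) of YZ is a special case. There $v$ is the vector node $\{j,k\}$, $F_v$ is their $A_{j,k}$, $\operatorname{Var}(W_v)=H_j\otimes\Sigma_j$, and $\Phi_v$ is their $I\otimes\Phi_j$.

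### 2.2. Notation

Let $T(v)$ be the subtree consisting of $v$ and all its descendants. For a set $S$ of nodes, $Z_S$ stacks the observed responses in $S$. We write $x\perp y$ if $\operatorname{Cov}(x,y)=0$, and equalities of random vectors hold almost surely.

The Moore-Penrose inverse of $M$ is $M^+$. If $M$ is symmetric, then $M^+$ is symmetric with the same null space as $M$, and $M^+M=MM^+$ is the orthogonal projection onto the column space of $M$.

## 3. Prediction with Singular Variance Matrices

### 3.1. Optimal linear prediction

The first result combines Theorems 1 and 2 of YZ. Its proof is in Appendix I.

**Theorem 1.** *Let $Y$ and $Z$ be random vectors with finite second moments. Among affine functions $f$ of $Z$, the unique minimizer of $E\|Y-f\|^2$ is*

$$m(Y|Z)=\mu_Y+\Sigma_{YZ}\Sigma_{ZZ}^+(Z-\mu_Z).$$

*It is also the only affine function of $Z$ whose error has mean zero and is uncorrelated with $Z$. The error variance is*

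$$C(Y|Z)=\Sigma_{YY}-\Sigma_{YZ}\Sigma_{ZZ}^+\Sigma_{ZY}.$$

*If $(Y,Z)$ is normal, these are the conditional mean and variance of $Y$ given $Z$.*

In particular, $m(\cdot|Z)$ is linear, fixes affine functions of $Z$, and sends centered vectors uncorrelated with $Z$ to zero. Moreover, $\operatorname{Cov}(Y-m(Y|Z),Y)=C(Y|Z)$.

### 3.2. The change-of-resolution filter

Take the parameters as known. The optimal linear predictor of $U_v$ and its error variance are denoted by

- $\hat U_{v|w}$ and $P_{v|w}$, given the data in $T(w)$;
- $\hat U_{v|*}$ and $P_{v|*}$, given the data in $T(v)\setminus\{v\}$;
- $\hat U_v$ and $P_v$, given all the data.

With no data, the predictor is $0$ and the error variance is $V_v$. For a child $c$ of $v$, put

$$G_c=V_vF_c'V_c^+,\qquad R_c=V_v-G_cF_cV_v,\qquad J_c=P_{c|c}G_c'P_{v|c}^+.$$

**Theorem 2.** *Under the assumptions of Section 2.1, the following hold for every node $v$ and every child $c$ of $v$. Sums run over the children of $v$.*

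*Prediction of the parent:*

$$\hat U_{v|c}=G_c\hat U_{c|c},\qquad P_{v|c}=G_cP_{c|c}G_c'+R_c. \tag{2}$$

*Merging:*

$$P_{v|*}=\Big\{V_v^++\sum_c\big(P_{v|c}^+-V_v^+\big)\Big\}^+,\qquad \hat U_{v|*}=P_{v|*}\sum_cP_{v|c}^+\hat U_{v|c}. \tag{3}$$

*Updating:*

$$\begin{aligned}P_{v|v}&=P_{v|*}-\gamma_vP_{v|*}(P_{v|*}+\Phi_v)^{-1}P_{v|*},\\ \hat U_{v|v}&=P_{v|v}\big\{\gamma_v\Phi_v^{-1}(Z_v-X_vB)+P_{v|*}^+\hat U_{v|*}\big\}.\end{aligned} \tag{4}$$

*At a leaf, $P_{v|*}=V_v$ and*

$$\hat U_{v|v}=\gamma_vV_v(V_v+\Phi_v)^{-1}(Z_v-X_vB). \tag{5}$$

*Smoothing, starting from $\hat U_\rho=\hat U_{\rho|\rho}$ and $P_\rho=P_{\rho|\rho}$:*

$$\hat U_c=\hat U_{c|c}+J_c(\hat U_v-\hat U_{v|c}),\qquad P_c=P_{c|c}+J_c(P_v-P_{v|c})J_c'. \tag{6}$$

These are formulas (16)–(26) of YZ. The proof is in Appendix II.

The assumption on $\Phi_v$ cannot be dropped. Let an unobserved scalar root with unit variance be copied to two leaves, one observed exactly and the other with unit error variance. The two values of $P_{v|c}$ are $0$ and $1/2$, so (3) would give $P_{v|*}=1$, whereas the true value is $0$.

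## 4. Likelihood Inference

### 4.1. Unbiasedness of the scores

Let the stacked data be $Z\sim N(XB,\Omega)$, where $X$ has full column rank. Assume that $\Omega$ is positive definite and differentiable in a variance parameter $\theta$. Write $\hat B=(X'\Omega^{-1}X)^{-1}X'\Omega^{-1}Z$, $r=Z-XB$ and $\hat r=Z-X\hat B$. Up to constants, the likelihood $L$ and the restricted likelihood $L_*$ satisfy

$$\begin{aligned}-2\log L&=\log|\Omega|+r'\Omega^{-1}r,\\ -2\log L_*&=\log|\Omega|+\log|X'\Omega^{-1}X|+\hat r'\Omega^{-1}\hat r.\end{aligned} \tag{7}$$

**Theorem 3.** *Under these assumptions, $\partial\log L/\partial B$, $\partial\log L/\partial\theta_i$ and $\partial\log L_*/\partial\theta_i$ have mean zero at the true parameter.*

Theorem 3 of YZ is the case in which $\Omega$ has the form (8) below.

### 4.2. Balanced data with a constant mean

Let resolution $j$ have $N_j$ cells, where $N_0=1$, $N_J=N$, and each $N_j$ divides the next. Put $a_j=N/N_j$ and $A_j=a_j^{-1}I_{N_j}\otimes 1_{a_j}1_{a_j}'$. Thus $A_j$ averages over the cells of resolution $j$.

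Let $z$ be the $N\times m$ matrix of responses on the finest resolution, with none missing, and let $Z$ stack its rows. Suppose that $Z$ is normal, that $Ez=1_N\beta$ for a row vector $\beta$, and that

$$\Omega=\operatorname{Var}(Z)=\sum_{j=1}^Ja_jA_j\otimes\Psi_j \tag{8}$$

for symmetric $m\times m$ matrices $\Psi_j$. Define $D_j=\sum_{k\ge j}a_k\Psi_k$, $f_j=N_j-N_{j-1}$, $\hat\beta=1_N'z/N$, and

$$SS_0=(z-1_N\hat\beta)'A_0(z-1_N\hat\beta),\qquad SS_j=(z-1_N\hat\beta)'(A_j-A_{j-1})(z-1_N\hat\beta).$$

The Wishart distribution $W_m(f,D)$ is the law of $\sum_{i=1}^fy_iy_i'$ for independent $y_i\sim N(0,D)$. An empty sum is zero.

**Theorem 4.** *Under these assumptions, $SS_0=0$, $SS_j\sim W_m(f_j,D_j)$ for $j=1,\dots,J$, and $\hat\beta'\sim N(\beta',D_1/N)$. The statistics $\hat\beta,SS_1,\dots,SS_J$ are mutually independent. If $\Omega$ is invertible, $\hat\beta$ is the generalized least squares estimate.*

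This contains Theorem 4 of YZ, who assume in addition that each $\Psi_j$ is positive semi-definite and that $\Omega$ and the $D_j$ are invertible. The first of these conditions can fail under mass balance, where $\Psi_1=\Sigma_1-\Sigma_2/(n_1-1)$ and $n_1$ is the number of children of a coarsest cell. Theorems 3 and 4 are proved in Appendix III.

## 5. Comparison with Earlier Proofs

YZ prove the filter through full-rank factorizations $V_v=LL'$, a stacked regression of all descendant data on $U_v$, a six-part matrix lemma (their Lemma 3) and a smoothing lemma (their Lemma 4). Appendix II replaces these by two elementary lemmas and four covariance checks. Singularity requires only one observation, Lemma 2: noisy data never determine a nondegenerate linear combination of the state exactly.

The short derivations that we know prove less, or prove a different recursion.

- Chiani, Petris and Win (2026) treat a chain, where no merging occurs. They use invertible variance matrices and the Woodbury identity.
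- Bannai and Kurisaki (2026) allow singular variances, for normal models on a chain, after developing a calculus of conditional laws.
- The backward filter on a tree described by van der Meulen, Schauer and Sommer (2025) propagates likelihood functions, and so is a different recursion from (2)–(6).

For normal data with nonsingular variances, (3) can also be read off from Bayes' rule. To reach Theorem 2 by that route, one must reduce to the normal case, construct densities on the supporting subspaces, and translate back to pseudo-inverses. Our argument performs the same addition of information directly on the random vectors, and avoids all three steps.

For Theorems 3 and 4, YZ develop their Lemmas 5–15. Appendix III uses one differentiation and one change of basis.

## Appendix I. Optimal Linear Prediction

**Proof of Theorem 1.** We may center $Y$ and $Z$. The vector $(I-\Sigma_{ZZ}^+\Sigma_{ZZ})Z$ has variance zero, so its covariance with $Y$ vanishes. Hence the error $\epsilon=Y-m(Y|Z)$ satisfies

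$$\operatorname{Cov}(\epsilon,Z)=\Sigma_{YZ}(I-\Sigma_{ZZ}^+\Sigma_{ZZ})=0.$$

For any affine function $f$ of $Z$, it follows that

$$E\|Y-f\|^2=E\|\epsilon\|^2+E\|m(Y|Z)-f\|^2,$$

which proves optimality and uniqueness. If $Y-f$ is also centered and uncorrelated with $Z$, then $m(Y|Z)-f$ is centered and uncorrelated with itself, and so is zero. Next, $\operatorname{Var}(\epsilon)=\operatorname{Cov}(\epsilon,Y)$, which is the stated formula. In the normal case $\epsilon$ is independent of $Z$, and the last assertion follows. ∎

## Appendix II. The Change-of-Resolution Filter

We subtract $X_vB$ from $Z_v$, so that every vector is centered. A tilde denotes a prediction error; for example, $\tilde U_{v|c}=U_v-\hat U_{v|c}$.

**Lemma 1.** *Let $c$ be a child of $v$, and let $x$ be a linear function of $U_v$, $U_c$ and $Z_{T(c)}$. If $x\perp U_v$, then $x\perp Z_w$ for every $w\notin T(c)$.*

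**Proof.** By (1), $x=HU_v+\eta$, where $H$ is a fixed matrix and $\eta$ is linear in the noise vectors of $T(c)$. Both $U_v$ and $Z_w$ are linear in the remaining noise vectors, so both are uncorrelated with $\eta$. Then $\operatorname{Var}(HU_v)=\operatorname{Cov}(x,HU_v)=0$, so $x=\eta$. ∎

**Lemma 2.** *Let $\Pi=V_v^+V_v$. For any set $S$ of nodes, $\hat U=m(U_v|Z_S)$ and $P=C(U_v|Z_S)$ satisfy $P^+P=PP^+=\Pi$ and $\Pi\hat U=\hat U$.*

**Proof.** If $V_va=0$, then $a'U_v=0$, so $a'\hat U=0$ and $Pa=0$. Conversely, if $Pa=0$, then $a'U_v=a'\hat U=b'Z_S$ for some $b$. Let $e_S$ stack the measurement errors in $Z_S$. Taking covariances with $b'e_S$ gives $b'\operatorname{Var}(e_S)b=0$, so $b=0$ and $V_va=0$. Thus $P$ and $V_v$ have the same null space, and $\hat U$ is orthogonal to it. ∎

**Proof of (2).** Since $\operatorname{Cov}(U_v,U_c)=V_vF_c'$, Theorem 1 shows that $\xi=U_v-G_cU_c$ is uncorrelated with $U_c$ and has variance $R_c$. It is also uncorrelated with $e_c$ and with all noise vectors strictly below $c$. Hence $\xi\perp Z_{T(c)}$, and so

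$$\hat U_{v|c}=G_c\hat U_{c|c},\qquad \tilde U_{v|c}=G_c\tilde U_{c|c}+\xi,\qquad \xi\perp\tilde U_{c|c}.$$

This gives (2), and also

$$\operatorname{Cov}(\tilde U_{c|c},\tilde U_{v|c})=P_{c|c}G_c'. \tag{9}$$

∎

**Proof of (3).** Define the normalized errors $s_0=V_v^+U_v$ and $s_c=P_{v|c}^+\tilde U_{v|c}$. By Lemma 2, each has covariance $\Pi$ with $U_v$. Thus $s_c-s_0\perp U_v$, and by Lemma 1, $s_c-s_0$ is uncorrelated with all data outside $T(c)$. Put

$$s=s_0+\sum_c(s_c-s_0),\qquad\text{so that}\qquad\operatorname{Cov}(s,U_v)=\Pi.$$

For each child $c$ we can write $s=s_c+\sum_{b\ne c}(s_b-s_0)$, where $b$ runs over the other children. Every term on the right is uncorrelated with $Z_{T(c)}$. Hence $s$ is uncorrelated with all data strictly below $v$.

Now $s=MU_v-t$, where

$$M=V_v^++\sum_c(P_{v|c}^+-V_v^+),\qquad t=\sum_cP_{v|c}^+\hat U_{v|c}.$$

Predicting $s$ from the data strictly below $v$ gives $0=M\hat U_{v|*}-t$. Therefore $s=M\tilde U_{v|*}$, and taking covariances with $U_v$ gives $\Pi=MP_{v|*}$. By Lemma 2, $M=M\Pi$, and so

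$$M=MP_{v|*}P_{v|*}^+=\Pi P_{v|*}^+=P_{v|*}^+,\qquad P_{v|*}t=\Pi\hat U_{v|*}=\hat U_{v|*}.$$

These are the two formulas in (3). ∎

**Proof of (4)–(5).** Write $P=P_{v|*}$. If $\gamma_v=0$, then $P_{v|v}=P$ and $\hat U_{v|v}=\hat U_{v|*}=PP^+\hat U_{v|*}$ by Lemma 2, as required.

If $\gamma_v=1$, put $K=P(P+\Phi_v)^{-1}$ and $\nu=Z_v-\hat U_{v|*}=\tilde U_{v|*}+e_v$. The vector $\tilde U_{v|*}-K\nu$ is uncorrelated with $\nu$ and with the data strictly below $v$, and hence with $Z_{T(v)}$. By Theorem 1 it equals $\tilde U_{v|v}$, so

$$\hat U_{v|v}=KZ_v+(I-K)\hat U_{v|*},\qquad P_{v|v}=(I-K)P=K\Phi_v.$$

Substituting $K=P_{v|v}\Phi_v^{-1}$ and $\hat U_{v|*}=PP^+\hat U_{v|*}$ gives (4). At a leaf, $P=V_v$ and $\hat U_{v|*}=0$, which gives (5). ∎

**Proof of (6).** Let $x=\tilde U_{c|c}-J_c\tilde U_{v|c}$. By (9) and Theorem 1, $x\perp\tilde U_{v|c}$. Also $x\perp Z_{T(c)}$, so $x$ is uncorrelated with $U_v=\tilde U_{v|c}+\hat U_{v|c}$. By Lemma 1, $x$ is uncorrelated with all the data. Predicting it from all the data therefore gives

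$$\hat U_c-\hat U_{c|c}=J_c(\hat U_v-\hat U_{v|c}). \tag{10}$$

For $w=c$ and $w=v$, the decomposition $\tilde U_{w|c}=\tilde U_w+(\hat U_w-\hat U_{w|c})$ has uncorrelated terms. Hence $\operatorname{Var}(\hat U_w-\hat U_{w|c})=P_{w|c}-P_w$, and taking variances in (10) gives the second formula in (6). The starting values hold because $T(\rho)$ is the whole tree. ∎

## Appendix III. Scores and Sums of Squares

**Proof of Theorem 3.** Put $\Lambda=\Omega^{-1}$, $\dot\Lambda=\partial\Lambda/\partial\theta_i$ and $Q=X(X'\Lambda X)^{-1}X'$. Differentiating (7) gives $\partial\log L/\partial B=X'\Lambda r$ and

$$2\frac{\partial\log L}{\partial\theta_i}=\operatorname{tr}\{(\Omega-rr')\dot\Lambda\},\qquad 2\frac{\partial\log L_*}{\partial\theta_i}=\operatorname{tr}\{(\Omega-Q-\hat r\hat r')\dot\Lambda\}.$$

The derivative of $\hat B$ contributes nothing, because $X'\Lambda\hat r=0$. We have $Er=0$ and $Err'=\Omega$. Since $\hat r=(I-Q\Lambda)r$ and $Q\Lambda Q=Q$, we also have $E\hat r\hat r'=\Omega-Q$. All three derivatives thus have mean zero. ∎

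**Proof of Theorem 4.** The matrix $A_j$ is the orthogonal projection onto the $N_j$-dimensional space of vectors that are constant on the cells of resolution $j$. These spaces increase with $j$. Choose an orthonormal basis $h_1,\dots,h_N$ with $h_1=1_N/\sqrt N$, whose first $N_j$ members span the $j$th space for every $j$. Then $A_j=\sum_{i\le N_j}h_ih_i'$.

Put $y_i=z'h_i=(h_i'\otimes I_m)Z$. By (8),

$$\operatorname{Cov}(y_i,y_l)=\sum_{k=1}^Ja_k(h_i'A_kh_l)\Psi_k=\delta_{il}\sum_{k\ge1:\;N_k\ge i}a_k\Psi_k.$$

Also $Ey_i=\delta_{i1}\sqrt N\beta'$. The $y_i$ are jointly normal, so they are independent, with

$$y_1\sim N(\sqrt N\beta',D_1),\qquad y_i\sim N(0,D_j)\quad\text{for }N_{j-1}<i\le N_j.$$

Subtracting $1_N\hat\beta$ from $z$ replaces $y_1$ by zero and leaves the other $y_i$ unchanged. Therefore

$$\hat\beta'=y_1/\sqrt N,\qquad SS_0=0,\qquad SS_j=\sum_{N_{j-1}<i\le N_j}y_iy_i'.$$

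These statistics involve disjoint sets of the $y_i$, which gives their laws and their independence.

Finally, let $\Omega$ be invertible. Only the density of $y_1$ depends on $\beta$, and it is largest at $\beta=\hat\beta$. Thus $\hat\beta$ maximizes the likelihood for fixed $\Omega$, and is the generalized least squares estimate. ∎
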